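# Contextual Portfolio Optimization with Well-Conditioned Gaussian Mixtures in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** When asset returns and side information follow a Gaussian Mixture (GM) distribution, existing guarantees for the contextual portfolio problem presuppose accurate estimates of the regime parameters. We ask what it costs to learn the portfolio from independent observations when the regimes are numerous, overlapping and of unequal covariance. **Methodology/results:** Consider a mixture of $K$ Gaussians in $\mathbb R^d$ whose covariance eigenvalues lie in a known interval with endpoint ratio $\kappa$. We learn its density to $L^1$ error $\epsilon$ with $(2d)^{O(\kappa\log(K/\epsilon))}$ samples and real arithmetic operations, for arbitrary means and weights. To our knowledge, the best previous bound for constant $\kappa$ was $d^{\mathrm{poly}(K/\epsilon)}$. For a mean-variance portfolio of $n$ assets with bounded second moments in each regime, only the side information has to be well conditioned. With $K$ replaced by $nK$ in the cost, we obtain a robust second-order cone program with small expected regret and an out-of-sample guarantee for most contexts. In high dimension and in explicit parameter ranges, statistical query algorithms need an exponent of order at least $\kappa\log(1/\epsilon)+\log K$. **Managerial implications:** Under these conditions an investor can exploit market regimes without identifying them, and their number enters the exponent of the cost only logarithmically.

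**Keywords:** Portfolio optimization, Contextual optimization, Gaussian mixtures, Computational complexity

## 1 Introduction

Contextual optimization chooses a decision after observing covariates that carry information about the uncertain parameters (Ban and Rudin, 2019; Bertsimas and Kallus, 2020). Gaussian mixtures are an appealing model for it, because their components can be read as regimes and their conditional distributions are explicit. Wang et al. (2022) use this structure to reduce the contextual mean-variance problem to a quadratic program, and they protect it against estimation error with a second-order cone program. Yoon et al. (2025) extend the approach to general bounded losses for mixtures with well-conditioned covariances.

Both analyses begin where estimation ends. Wang et al. (2022, Assumption 1) postulate an algorithm that recovers every weight, mean and covariance. Without separation between the components, recovery can require a number of samples exponential in $K$, even on the line (Moitra and Valiant, 2010). The density itself can be learned from polynomially many samples, but the estimator of Ashtiani et al. (2018) takes exponential time. It has therefore been unclear whether good decisions can be computed from data at reasonable cost when there are many overlapping regimes.

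Algorithms for arbitrary mixtures run in polynomial time for fixed $K$, with an exponent that grows at least linearly in $K$ (Moitra and Valiant, 2010; Bakshi et al., 2022). Statistical query algorithms cannot avoid this growth (Diakonikolas et al., 2017), although the hard instances have very thin components. When all covariances equal the identity, quasi-polynomial algorithms are given by Diakonikolas and Kane (2020) and Gatmiry et al. (2025), and polynomial-time density estimation is studied by Do and Dao (2026). Financial regimes, however, differ in their covariances. The closest result to ours is that of Chen et al. (2025). They allow unknown and unequal covariances with bounded condition number, assume bounded parameters, and obtain time $d^{\mathrm{poly}(K/\epsilon)}$.

We reduce this exponent to $O(\kappa\log(K/\epsilon))$. Like Chen et al. (2025) and Gatmiry et al. (2025), we first locate the components roughly and then correct with polynomials. The gain comes from how each step is done.

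The first step is a list-decoding procedure. It builds on sum-of-squares moment certificates (Hopkins and Li, 2018; Kothari et al., 2018) and on the pairwise differences of Diakonikolas et al. (2022). Earlier list decoders for covariances need no conditioning assumption, but their error is polynomial in the inverse weight of a component (Ivkov and Kothari, 2022; Diakonikolas et al., 2023a). Two passes of our procedure give a discrepancy that is logarithmic in the inverse weight and linear in $\kappa$.

The second step approximates the square root of each component, which needs a degree only linear in that discrepancy. The mixture then lies near a convex family that can be fitted by maximum likelihood. Squared polynomials times Gaussians go back to Gallant and Nychka (1987), and their semidefinite parametrization follows Marteau-Ferey et al. (2020). The robustness of maximum likelihood over convex families is discussed by Baraud and Birgé (2018).

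The paper makes three contributions:

1. We learn any $K$-component mixture with covariance eigenvalues in a known interval of ratio $\kappa$ in time $(2d)^{O(\kappa\log(K/\epsilon))}$. No separation, minimum weight or bound on the means is needed, and the data need only be close to such a mixture. The estimate can be evaluated and sampled, but it is not itself a GM distribution.

2. We learn the conditional mean and covariance of the returns, on average over the context, when the side information is well conditioned and the returns have bounded second moments in each regime. This yields an out-of-sample guarantee that assumes no parameter estimates.

3. We adapt the hidden-subspace constructions of Diakonikolas et al. (2017, 2023b) to well-conditioned mixtures. In the ranges given in Theorem 3, statistical query algorithms need both $\kappa\log(1/\epsilon)$ and $\log K$ in the exponent, even to choose between two assets.

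Section 2 reduces the portfolio problem to density estimation. Section 3 develops the algorithm and its guarantees, Section 4 proves the lower bounds, and Section 5 concludes. Auxiliary lemmas are proved in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, and $\|\cdot\|_1$ for the $L^1$ norm. Distributions are identified with their densities, and $\Delta_n$ is the probability simplex. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Running times count operations on real numbers. Elementary functions, symmetric eigendecompositions, and uniform and Gaussian random numbers are available as primitives.

## 2 Contextual Portfolio Optimization from Data

Let the returns $\tilde r\in\mathbb R^n$ and the side information $\tilde s\in\mathbb R^d$ have joint distribution $\sum_{k\le K}p^k\mathcal N(\mu^k,\Sigma^k)$. Denote by $\mu_{r|s}$ and $\Omega_{r|s}$ the mean and covariance of $\tilde r$ given $\tilde s=s$. For a risk aversion $\eta\ge0$, the problem of Wang et al. (2022) is

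$$F^\star(s)=\min_{w\in\Delta_n}F(w,s),\qquad F(w,s)=-w^\top\mu_{r|s}+\eta\, w^\top\Omega_{r|s}w. \tag{1}$$

The expected regret of a policy $w(\cdot)$ is $\mathbb E[F(w(\tilde s),\tilde s)-F^\star(\tilde s)]$. The investor sees independent copies of $(\tilde r,\tilde s)$, without regime labels.

Let $\mathcal G_d(K,\alpha,\beta)$ be the set of GM densities on $\mathbb R^d$ with at most $K$ components and all covariances between $\alpha I$ and $\beta I$. Throughout, $\kappa=\beta/\alpha$.

**Assumption 1.** *The numbers $K$ and $0<\alpha\le\beta$ are known, and $\alpha I\preceq\Sigma^k_{ss}\preceq\beta I$ for all $k$. In every regime, each asset return has second moment at most one.*

The second condition fixes the unit of return. The return covariances may be arbitrarily ill conditioned. By a change of variables, $I$ may be replaced by any known positive definite matrix.

Our first lemma reads the conditional moments off density estimates for randomly thinned data.

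**Lemma 1 (Reduction to Density Estimation).** *Let Assumption 1 hold, let $\epsilon\in(0,1/2]$, and put $\epsilon'=(\epsilon/Cn^2)^8$. There are $O(n^2)$ randomized rules for accepting an observation, each with acceptance rate at least $1/2$, whose accepted contexts have densities in $\mathcal G_d(K,\alpha/2,\beta)$. Suppose the rates are estimated within $\epsilon'$, and the densities are estimated by positive densities within $\epsilon'$ in $L^1$. Then explicit formulas give functions $\hat\mu(s)$ and $\hat\Omega(s)\succeq0$ with*

$$\mathbb E\big[\|\hat\mu(\tilde s)-\mu_{r|\tilde s}\|+\|\hat\Omega(\tilde s)-\Omega_{r|\tilde s}\|\big]\le\epsilon. \tag{2}$$

*Proof of Lemma 1.* Put $\tau=\sqrt{\epsilon'}$ and $\tilde r_0=1$. One rule accepts everything. Let $f$ be the density of $\tilde s$ and $\hat f$ its estimate.

For each $Z=(\tilde r_i\pm\tilde r_j)/2$ with $0\le i\le j\le n$, a further rule accepts with probability $e^{-\tau Z^2}$. In every regime, $Z$ is Gaussian with $\mathbb EZ^2\le1$ and $\mathbb EZ^4\le3$. Let $u(s)=\mathbb E[e^{-\tau Z^2}\mid\tilde s=s]$. The acceptance rate is $a\ge1-\tau$, and the accepted contexts have density $f'=uf/a$.

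Suppose that in regime $k$ the variable $Z$ has variance $v\le1$ and covariance vector $b$ with $\tilde s$. After acceptance the context is still Gaussian, with covariance
$$\Sigma^k_{ss}-\frac{2\tau}{1+2\tau v}\,bb^\top .$$
Since $bb^\top\preceq v\Sigma^k_{ss}$, this matrix lies between $\Sigma_{ss}^k/2$ and $\Sigma_{ss}^k$. Hence $f'\in\mathcal G_d(K,\alpha/2,\beta)$.

Set $\hat u=\min\{1,\hat a\hat f'/\hat f\}$. Both $u$ and $\hat u$ take values in $[0,1]$, so
$$\int f|\hat u-u|\le\|f-\hat f\|_1+\|\hat a\hat f'-u\hat f\|_1\le2\|f-\hat f\|_1+\|\hat a\hat f'-af'\|_1\le4\tau^2 .$$
Moreover, $0\le Z^2-(1-e^{-\tau Z^2})/\tau\le\tau Z^4/2$. Thus $(1-\hat u)/\tau$ estimates $\mathbb E[Z^2\mid\tilde s]$ with mean absolute error at most $6\tau$. Subtracting the estimates for the two signs gives an estimate $\hat M_{ij}$ of $\mathbb E[\tilde r_i\tilde r_j\mid\tilde s]$ with mean absolute error at most $12\tau$.

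Let $\hat\mu_i$ and $\bar\mu_i$ be $\hat M_{0i}$ and $\mu_i=(\mu_{r|s})_i$ clipped to $[-\tau^{-1/2},\tau^{-1/2}]$. Then
$$\mathbb E(\hat\mu_i-\bar\mu_i)^2\le24\sqrt\tau,\qquad \mathbb E(\bar\mu_i-\mu_i)^2\le\tau\,\mathbb E\mu_i^4\le3\tau .$$
By Cauchy–Schwarz, each entry of $\hat\mu$ and of the matrix $(\hat M_{ij}-\hat\mu_i\hat\mu_j)_{i,j\ge1}$ has mean absolute error at most $C\tau^{1/4}$. Let $\hat\Omega$ be the projection of this matrix onto the positive semidefinite cone. The projection does not increase the Frobenius error, and summing over the entries gives (2). □

## 3 Learning the Mixture and the Robust Portfolio

Fix a mixture $f\in\mathcal G_d(K,\alpha,\beta)$ with weights $p^k$ and components $P_k$. We rescale so that $\alpha=1$ and $\beta=\kappa$. The samples may come from any density $f_0$ with $\|f_0-f\|_1\le\zeta$, and the algorithm does not need to know $\zeta$.

For $P=\mathcal N(\mu,\Sigma)$ and $G=\mathcal N(\nu,S)$, define the discrepancy
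$$\mathcal D(P,G)=\operatorname{tr}(S^{-1}\Sigma+\Sigma^{-1}S-2I)+\|S^{-1/2}(\mu-\nu)\|^2 .$$
The ratio $P/G$ fails to lie in $L^2(G)$ once $P$ has twice the variance of $G$ in some direction. Its square root always lies in $L^2(G)$, and it has a rapidly converging expansion.

**Lemma 2 (Polynomial Correction).** *If $I\preceq\Sigma,S\preceq\kappa I$, then for every integer $m\ge0$ there is a polynomial $q$ of degree at most $m$ such that $\int q^2G=1$ and*
$$\|P-q^2G\|_1\le2\exp\Big(\frac{2\mathcal D(P,G)-m}{4\kappa}\Big).$$

*Proof of Lemma 2.* After an affine change of variables, $G$ is standard normal and $P=\bigotimes_i\mathcal N(a_i,v_i)$ with $v_i\in[1/\kappa,\kappa]$. Then $\mathcal D=\sum_i(J_i+a_i^2)$, where $J_i=v_i+1/v_i-2\le\kappa$.

The function $h=\sqrt{P/G}$ is a unit vector in $L^2(G)$. Let $e_j$ be the squared norm of its projection onto the Hermite polynomials of total degree $j$. The series $\Phi(z)=\sum_je_jz^j$ factorizes over the coordinates, so we compute it in dimension one.

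For $0\le z<1$, Mehler's formula gives $\Phi(z)=\mathbb E[h(X)h(Y)]$, where $X$ and $Y$ are standard normal with correlation $z$. The variables $U=(X+Y)/\sqrt2$ and $W=(X-Y)/\sqrt2$ are independent, with variances $1+z$ and $1-z$, and
$$h(X)h(Y)=v^{-1/2}\exp\Big(\frac{v-1}{4v}(U^2+W^2)+\frac{aU}{\sqrt2\,v}-\frac{a^2}{2v}\Big).$$
Two Gaussian integrals yield
$$\Phi(z)=\Big(1-\frac{(z^2-1)J}{4}\Big)^{-1/2}\exp\Big(\frac{(z-1)a^2}{4-2(z-1)(v-1)}\Big).$$

The right side is holomorphic for $|z|<(v+1)/|v-1|$, so the identity extends to $z=1+1/\kappa$. At that point, $(z^2-1)J/4\le3J/(4\kappa)\le3/4$, and the denominator in the exponential is at least 2. Since $(1-y)^{-1/2}\le e^y$ on $[0,3/4]$, we get $\Phi(1+1/\kappa)\le e^{(J+a^2)/\kappa}$.

Multiplying over the coordinates and using $\log(1+1/\kappa)\ge1/(2\kappa)$ gives
$$\sum_{j>m}e_j\le\exp\big((\mathcal D-m/2)/\kappa\big).$$
Let $q$ be the normalized projection of $h$ onto the polynomials of degree at most $m$. Then
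$$\|P-q^2G\|_1\le\|h-q\|_{L^2(G)}\|h+q\|_{L^2(G)}=2\Big(\sum_{j>m}e_j\Big)^{1/2}.\qquad\square$$

We next find a nearby Gaussian $G$ for every component that matters. Fix a threshold $\theta\in(0,1)$, and let $t$ be the smallest even integer with $2^t\ge16/\theta^2$. Call component $k$ *visible* if
$$p^k\ge\theta\quad\text{and}\quad\int P_k\min\{1,f_0/f\}\ge\tfrac12 .$$
Since $\int(f-f_0)_+\le\zeta/2$, the other components have total weight at most $K\theta+\zeta$.

**Lemma 3 (Reference Gaussians).** *With $(2d)^{O(t)}(\kappa/\delta)^{O(1)}$ samples and operations, one can compute a list of Gaussians with covariances between $I$ and $\kappa I$ such that, with probability at least $1-\delta$, every visible component satisfies $\mathcal D(P_k,G)\le C\kappa t$ for some $G$ in the list.*

*Proof of Lemma 3.* Fix a visible component $\mathcal N(\mu,\Sigma)$ and work on the event of Lemma 7 in the appendix. That lemma provides a list of vectors, one of which satisfies $\|\nu-\mu\|^2\le C\kappa t$.

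It also provides a procedure that takes a trial matrix $S$ and returns a list of symmetric matrices. If $S=\kappa I$, or if $\|S-\Sigma\|_F^2=O(\kappa^2t)$, then some $Y$ in this list satisfies

$$\langle V,Y-\Sigma\rangle\le C\big(\kappa t\|V\|+\sqrt t\,\|SV\|_F\big)\quad\text{for all symmetric }V. \tag{3}$$

Let $\operatorname{clip}(Y)$ be $Y$ with its eigenvalues clipped to $[1,\kappa]$. We run the procedure with $S=\kappa I$ and clip the outputs. We then run it again with each clipped output as the trial matrix, and clip once more. The final list pairs every resulting matrix with every candidate mean.

*First pass.* Let $Y$ satisfy (3) for $S=\kappa I$, and put $S_1=\operatorname{clip}(Y)$ and $V=S_1-\Sigma$. Clipping is the Euclidean projection onto a convex set containing $\Sigma$, so $\langle V,Y-S_1\rangle\ge0$. As $\|V\|\le\kappa$,
$$\|V\|_F^2\le\langle V,Y-\Sigma\rangle\le C\big(\kappa^2t+\kappa\sqrt t\,\|V\|_F\big).$$
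Hence $\|S_1-\Sigma\|_F^2\le C\kappa^2t$, and $S_1$ is a valid trial matrix.

*Second pass.* Let $Y$ satisfy (3) for $S=S_1$. Put $S_2=\operatorname{clip}(Y)$ and $V=\Sigma^{-1}-S_2^{-1}$, so that $\|V\|\le1$. The covariance part of the discrepancy is $J=\langle V,S_2-\Sigma\rangle$.

Write $Y-S_2=E_+-E_-$, where $E_+,E_-\succeq0$ are supported on the eigenspaces of $S_2$ for the eigenvalues $\kappa$ and $1$, respectively. Then
$$\langle V,Y-S_2\rangle=\langle\Sigma^{-1}-I/\kappa,E_+\rangle+\langle I-\Sigma^{-1},E_-\rangle\ge0,$$
so $J\le\langle V,Y-\Sigma\rangle$. Since $S_2-\Sigma=\Sigma VS_2$, we also have
$$J=\operatorname{tr}(V\Sigma VS_2)\ge\operatorname{tr}(V\Sigma V)\ge\|\Sigma V\|_F^2/\kappa .$$
Consequently,
$$\|S_1V\|_F\le\|\Sigma V\|_F+\|S_1-\Sigma\|_F\le\sqrt{\kappa J}+C\kappa\sqrt t .$$
Inequality (3) now gives $J\le C(\kappa t+\sqrt{\kappa tJ})$, that is, $J\le C\kappa t$. Finally, $S_2\succeq I$ implies $\mathcal D(P_k,\mathcal N(\nu,S_2))\le J+\|\nu-\mu\|^2\le C\kappa t$. □

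Given Gaussians $G_1,\dots,G_L$, let $\mathcal F_m$ be the set of probability densities $\sum_lQ_lG_l$ in which each $Q_l$ is a sum of squares of polynomials of degree at most $m$. This set is convex, so we can fit it without deciding which members of the list are the useful ones.

**Lemma 4 (Likelihood Fit).** *Let $D=L\binom{d+m}{m}$ and $\tau\in(0,1/2]$. With $\mathrm{poly}(D/\tau\delta)$ samples from any density $f_0$, and as many operations, one can compute a positive $\hat f\in\mathcal F_m$ such that, with probability at least $1-\delta$,*
$$\|\hat f-f_0\|_1\le4\sqrt{\|g-f_0\|_1+2\tau}\qquad\text{for all }g\in\mathcal F_m .$$

*Proof of Lemma 4.* Let $h_l(x)$ list an orthonormal basis, in $L^2(G_l)$, of the polynomials of degree at most $m$. Let $X(x)$ be the block diagonal matrix with blocks $G_l(x)h_l(x)h_l(x)^\top$. The members of $\mathcal F_m$ are the functions $g_M=\langle M,X\rangle$, where $M\succeq0$ is block diagonal with unit trace.

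Restrict to $M\succeq\tau I/D$, put $H=D/\tau$, and maximize the concave function
$$\mathbb E_{f_0}\log\langle M,X/\operatorname{tr}X\rangle .$$
The argument of the logarithm lies in $[1/H,1]$. The stochastic gradients have Frobenius norm at most $H$, and the feasible set has diameter at most 2. Averaged projected stochastic gradient ascent therefore has expected optimality gap at most $2H/\sqrt N$ after $N$ steps (Nemirovski et al., 2009). Put $\lambda=\tau/(2H^2)$. By Markov's inequality, polynomially many steps bring the gap below $\lambda\tau/2$ with probability $1-\delta$. Let $\hat f$ be the resulting density.

For feasible $M$, the function $u=g_M/\hat f-1$ takes values in $[-1,H]$. Comparing $\hat f$ with $(1-\lambda)\hat f+\lambda g_M$ gives
$$\lambda\tau/2\ge\mathbb E_{f_0}\log(1+\lambda u)\ge\lambda\,\mathbb E_{f_0}u-\lambda^2H^2,$$
so $\mathbb E_{f_0}u\le\tau$. For an arbitrary $g=g_M\in\mathcal F_m$, the matrix $(1-\tau)M+\tau I/D$ is feasible. Hence $\mathbb E_{f_0}[g/\hat f]\le(1+\tau)/(1-\tau)\le1+4\tau$.

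The function $\psi=(g-\hat f)/(g+\hat f)$ satisfies $|\psi|\le1$ and $\psi\le(g/\hat f-1)/2$. Thus $\int\psi f_0\le2\tau$. By Cauchy–Schwarz,
$$\tfrac14\|g-\hat f\|_1^2\le\tfrac12\int\frac{(g-\hat f)^2}{g+\hat f}=\int\psi g\le\|g-f_0\|_1+2\tau .$$
The claim follows from the triangle inequality and $\|g-f_0\|_1\le2$. □

These three lemmas give the main result.

**Theorem 1 (Quasi-Polynomial Learning).** *Let $K,\alpha,\beta$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/2]$ be given. Suppose that $f_0$ is within $L^1$ distance $\zeta$ of some member of $\mathcal G_d(K,\alpha,\beta)$. With*
$$(2d)^{O(\kappa\log(K/\epsilon))}\,\delta^{-O(1)}$$
*independent samples from $f_0$, and as many operations, one can compute a positive density $\hat f$ such that $\|\hat f-f_0\|_1\le\epsilon+7\sqrt\zeta$ with probability at least $1-\delta$. The implied constants are absolute.*

*Proof of Theorem 1.* Put $\tau=\epsilon^2/100$ and $\theta=\tau/K$, so that $t=O(\log(K/\epsilon))$. Compute the list of Lemma 3 with failure probability $\delta/2$. Let $C$ be the constant of that lemma, and take
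$$m=\lceil2C\kappa t+4\kappa\log(1/\tau)\rceil=O(\kappa\log(K/\epsilon)).$$
By Lemma 2, each visible component is within $2\tau$ of a member of $\mathcal F_m$. Replace the other components by arbitrary members. By convexity, some $g\in\mathcal F_m$ has
$$\|g-f_0\|_1\le\zeta+2\tau+2(K\theta+\zeta)=3\zeta+4\tau .$$
Lemma 4, applied to fresh samples with failure probability $\delta/2$, gives an error of at most $4\sqrt{3\zeta+6\tau}\le7\sqrt\zeta+\epsilon$. The cost bound follows from $\binom{d+m}{m}\le(2d)^m$. □

The estimate can also be sampled at the same expected cost. Choose a term $Q_lG_l$ according to its mass, normalize it, and standardize $G_l$ to $\gamma=\mathcal N(0,I)$. The normalized polynomial is at most $\|h_l\|^2$. For $0<z<1$, Mehler's formula gives
$$\|h_l\|^2\gamma\le z^{-m}(1-z)^{-d}\,\mathcal N\big(0,\tfrac{1+z}{1-z}I\big).$$
With $z=1/(d+1)$, rejection sampling needs at most $e(d+1)^m$ trials on average.

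We now return to the portfolio problem.

**Theorem 2 (Conditional Moments).** *Let Assumption 1 hold and let $\epsilon,\delta\in(0,1/2]$. With $(2d)^{O(\kappa\log(nK/\epsilon))}\delta^{-O(1)}$ observations and operations, one can construct functions $\hat\mu$ and $\hat\Omega\succeq0$ that satisfy (2) with probability at least $1-\delta$. They can be evaluated at any context within the same cost.*

*Proof of Theorem 2.* Apply Theorem 1 to each of the $O(n^2)$ densities of Lemma 1, with condition number $2\kappa$, accuracy $\epsilon'$, $\zeta=0$ and failure probability $\delta/Cn^2$. Estimate the acceptance rates by empirical frequencies. Since each rate is at least $1/2$, a constant multiple of the required sample size supplies enough accepted observations with the same confidence. A union bound and Lemma 1 complete the proof. □

For a radius $\rho>0$, consider the robust counterpart of (1),

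$$\hat\nu(s)=\min_{w\in\Delta_n}\ -w^\top\hat\mu(s)+\rho\|w\|+\eta\,w^\top\big(\hat\Omega(s)+\rho I\big)w . \tag{4}$$

This is a second-order cone program whose size does not depend on $K$. Let $\hat w(s)$ be a measurable minimizer.

**Corollary 1 (Out-of-sample Guarantee).** *On the event of Theorem 2, the policy $\hat w$ has expected regret at most $2(1+\eta)(\epsilon+\rho)$. Moreover, with probability at least $1-\epsilon/\rho$ over a new context,*
$$F(\hat w(\tilde s),\tilde s)\le\hat\nu(\tilde s)\le F^\star(\tilde s)+2(1+\eta)\rho .$$

*Proof of Corollary 1.* Let $e(s)$ be the error inside the expectation in (2). Since $\|w\|\le1$, the objectives of (1) and (4) differ by at most $(1+\eta)(e(s)+\rho)$. This gives the regret bound. If $e(s)\le\rho$, the objective of (4) lies between $F(w,s)$ and $F(w,s)+2(1+\eta)\rho$. By Markov's inequality, this happens with probability at least $1-\epsilon/\rho$. □

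The guarantee of Wang et al. (2022) holds at a fixed context once accurate parameters are supplied. Corollary 1 needs no such input, but it holds for most contexts rather than for all.

When the joint covariances are well conditioned, as in Yoon et al. (2025), a single estimate serves every bounded loss.

**Corollary 2 (General Losses).** *Suppose that the density $f_0$ of $(\tilde r,\tilde s)$ is within $L^1$ distance $\zeta$ of a member of $\mathcal G_{n+d}(K,\alpha,\beta)$. Let $\hat f$ be the estimate of Theorem 1 in dimension $n+d$. With probability at least $1-\delta$, for every loss with values in $[0,1]$, a policy that minimizes expected loss under $\hat f(\cdot\mid s)$ has expected regret at most $2\epsilon+14\sqrt\zeta$.*

*Proof of Corollary 2.* The regret at $s$ is at most $\|\hat f(\cdot\mid s)-f_0(\cdot\mid s)\|_1$. By the triangle inequality, its expectation is at most $\|\hat f-f_0\|_1$ plus the $L^1$ distance between the marginals of $\tilde s$. The sum is at most $2\|\hat f-f_0\|_1$. □

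## 4 Lower Bounds

Polynomially many samples suffice information-theoretically, so a superpolynomial lower bound must concern computation. We use the statistical query model. An algorithm submits functions $\phi(r,s)$ with values in $[-1,1]$ and receives $\mathbb E\phi(\tilde r,\tilde s)$ up to an adversarial error $\tau$.

**Theorem 3 (Statistical Query Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that either*

*(i) $\kappa\ge2$, $\epsilon\le c/\kappa$ and $K\ge E$, where $E=\kappa\log(1/\epsilon)$; or*

*(ii) $\kappa\ge400$, $\epsilon\le1/16$ and $K\ge16$, with $E=\log K$.*

*Let $d\ge E^C$, $n=2$ and $\eta=0$. Consider an algorithm that makes at most $Q$ queries of tolerance $\tau$. If it returns a policy with expected regret at most $\epsilon$, with probability at least $2/3$ on every instance satisfying Assumption 1, then $Q/\tau\ge d^{cE}$. The same bound holds for estimating the density of $\tilde s$ within $\epsilon$ in $L^1$.*

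*Proof of Theorem 3.* Rescale so that $[\alpha,\beta]=[1/\kappa,1]$, and let $\gamma$ denote the standard normal distribution in the relevant dimension. Let $X\in\mathbb R^h$ take at most $K-1$ values and have the same moments as $\gamma$ in all degrees below an even integer $\ell$. For $v\in[1/\kappa,1)$, let $A$ be the law of $\sqrt{1-v}\,X+\sqrt v\,Z$, where $Z\sim\gamma$ is independent of $X$. Then $A$ matches the same moments. A Gaussian integral and Minkowski's inequality give
$$\chi:=\|A/\gamma\|_{L^2(\gamma)}\le v^{-h/4}\,\mathbb Ee^{\|X\|^2/4}.$$
Put $\sigma=\|A-\gamma\|_1$. We first choose $X$ and $v$ so that

$$h\le E,\qquad cE\le\ell\le E,\qquad\chi\le e^{CE},\qquad\sigma\ge\max\{8\epsilon,e^{-E}\}. \tag{5}$$

*Case (i).* Take $h=1$ and $v=1/\kappa$. Let $X$ follow the Gauss–Hermite rule with $j$ nodes, where $j$ is the largest odd integer at most $E/200$. If the constant in (i) is small, then $j\ge E/400$. We have $\ell=2j$, $|X|\le2\sqrt j$, and
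$$\mathbb P(X=0)=(j-1)!!/j!!\ge j^{-1/2}.$$

With $W=6\sqrt j$, the function $\psi(x)=(\sin(Wx/2)/(Wx/2))^2$ is an average of $\cos(\omega x)$ over $|\omega|\le W$. It satisfies $\mathbb E\psi(X)\ge j^{-1/2}$ and $\int\psi\gamma\le\sqrt{2\pi}/W$. So the characteristic functions of $X$ and $\gamma$ differ by at least $1/(2\sqrt j)$ at some $|\omega|\le W$. Comparing those of $A$ and $\gamma$ at $\omega/\sqrt{1-v}$ gives
$$\sigma\ge\frac{e^{-18j/(\kappa-1)}}{2\sqrt j}\ge\frac{\epsilon^{0.68}}{2\sqrt{\log(1/\epsilon)}}\ge8\epsilon .$$
Here we used $\kappa\le1/\epsilon$ and that $\epsilon$ is small. As $\epsilon\ge e^{-E}$ and $\chi\le\kappa^{1/4}e^j$, condition (5) holds.

*Case (ii).* Take $v=1/400$, and let $h=\ell$ be the largest even integer with $4^h\le K$. By Richter's theorem (1957), the integrals of $M$ integrable functions, including the constant function, are reproduced by a probability measure with at most $M$ atoms. Apply this to $\gamma$, with the monomials of degree below $h$ and the function $e^{\|x\|^2/4}$. We obtain $X$ with at most $4^h/2+1$ atoms and $\mathbb Ee^{\|X\|^2/4}=2^{h/2}$.

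The balls of radius $\sqrt{2hv}$ around the component means of $A$ carry at least half of its mass. Each has $\gamma$-measure at most $(2ev)^{h/2}\le8^{-h}$, so their union has $\gamma$-measure at most $1/4$. Thus $\sigma\ge1/2$, and (5) holds.

*The market.* Let $U$ be a uniformly random $d\times h$ matrix with orthonormal columns, and put $P_U(s)=\gamma(s)\,(A/\gamma)(U^\top s)$. Draw a fair sign $\xi$. Let $\tilde s\sim P_U$ if $\xi=1$, and $\tilde s\sim\gamma$ otherwise. Given $\xi$, let $\tilde r\sim\mathcal N((\xi,-\xi)/\sqrt2,\,I/2)$ independently of $\tilde s$. This market satisfies Assumption 1. By Lemma 8, every fixed function $\phi$ with $|\phi|\le1$ satisfies
$$\mathbb E_U\Big|\int\phi\,(P_U-\gamma)\Big|\le b:=\chi\,(h^2\ell/d)^{\ell/4}.$$

A policy has expected return $\int\phi\,(P_U-\gamma)/(2\sqrt2)$, where $\phi=w_1-w_2$, and the optimum is $\sigma/(2\sqrt2)$. Regret at most $\epsilon$ therefore forces $\int\phi\,(P_U-\gamma)\ge\sigma/2$. If instead $\hat f$ is within $\epsilon$ of $(P_U+\gamma)/2$, then $\phi=\operatorname{sign}(\hat f-\gamma)$ satisfies $\int\phi\,(P_U-\gamma)\ge\sigma-4\epsilon\ge\sigma/2$.

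Fix the random choices of the algorithm, and answer its queries as if $P_U=\gamma$. The queries and the output then do not depend on $U$. Averaging each query over the returns and applying Markov's inequality, some answer is invalid with probability at most $Qb/\tau$. The output succeeds with probability at most $2b/\sigma$. Hence
$$2/3\le Qb/\tau+2b/\sigma .$$
By (5), if $d\ge E^C$ with $C$ large, then $b\le\sigma/6$ and $b\le d^{-cE}/3$. The claim follows. □

For fixed $\kappa\ge400$, small $\epsilon$, $K\ge\kappa\log(1/\epsilon)$ and large $d$, the two cases together give the exponent $\Omega(\log(K/\epsilon))$. This matches Theorems 1 and 2. In case (i), the dependence on $\kappa$ also matches whenever $K\le\epsilon^{-O(1)}$.

## 5 Conclusion

Well-conditioned Gaussian mixtures can be learned in quasi-polynomial time, however much their components overlap. Contextual mean-variance portfolios inherit this bound when the side information is well conditioned and the returns have bounded second moments in each regime. The results are complexity bounds, and the algorithm has not been tuned or tested on market data. Natural next steps are serially dependent observations and side information with a few large factors that depend on the regime.

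## Appendix A: Proofs of Auxiliary Results

Fix an even integer $t\ge2$. We use two sets of test directions:
$$\mathcal V_0=\{v\in\mathbb R^d:\ t/\kappa-\|v\|^2\ge0\},$$
$$\mathcal V_S=\{V=V^\top\in\mathbb R^{d\times d}:\ \kappa^{-2}I-V^2\succeq0,\ \ t-\|SV\|_F^2\ge0\},$$
where $I\preceq S\preceq\kappa I$. When treating both at once, we write $\mathcal V$ for the set and $v$ for the variable, and we put $\|y\|_{\mathcal V}=\max_{v\in\mathcal V}\langle v,y\rangle$.

A *certificate* of degree $j$ is a sum of terms $u(v)^\top\Gamma(v)u(v)$. Here $u$ is a vector of polynomials, $\Gamma$ is either 1 or one of the constraints defining $\mathcal V$, and $2\deg u+\deg\Gamma\le j$. We write $a\sqsubseteq b$ if $b-a$ is a certificate of degree $\max\{\deg a,\deg b\}$. If $a_1,a_2$ are sums of squares and $a_i\sqsubseteq c_i$ for constants $c_i\ge0$, then

$$a_1a_2\sqsubseteq c_1c_2, \tag{6}$$

because $c_1c_2-a_1a_2=(c_1-a_1)a_2+c_1(c_2-a_2)$.

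Let $\mathcal P$ be the set of linear functionals $\Lambda$ on polynomials of degree at most $t$ that satisfy $\Lambda(1)=1$ and are nonnegative on certificates of degree $t$. This convex set is described by linear matrix inequalities of size $(2d)^{O(t)}$, and it contains the evaluation at every point of $\mathcal V$.

We have $\langle v,v\rangle\sqsubseteq R^2$, with $R^2=t/\kappa$ for $\mathcal V_0$ and $R^2=d/\kappa^2$ for $\mathcal V_S$. By (6) and Cauchy–Schwarz,

$$|\Lambda(a)|\le R^j\quad\text{for every }\Lambda\in\mathcal P\text{ and every monomial }a\text{ of degree }j\le t. \tag{7}$$

The set $\mathcal V$ contains a cube of side $1/(\kappa d)$. The convex hull of the evaluations on an interpolation grid in this cube contains a ball of radius $2^{-\mathrm{poly}((2d)^t,\log\kappa)}$. Hence the ellipsoid method maximizes a concave function over $\mathcal P$, to within a fraction $\xi$ of its range, with $\mathrm{poly}((2d)^t,\log(\kappa/\xi))$ operations and supergradient evaluations (Ben-Tal and Nemirovski, 2001, Chapter 5).

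Below, $\bar y_A$ denotes the average of the points $y_i$ with $i\in A$.

**Lemma 5.** *Given $y_1,\dots,y_N$ and $B>0$, one can compute $N$ candidates in time $\mathrm{poly}(N,(2d)^t,\log\kappa)$ with the following property. Suppose that $T\subseteq\{1,\dots,N\}$ satisfies $|T|\ge2^{-t}N$ and*

$$\frac1{|T|^2}\sum_{i,j\in T}\Lambda\big(\langle v,y_i-y_j\rangle^t\big)\le B^t\qquad\text{for all }\Lambda\in\mathcal P. \tag{8}$$

*Then some candidate $\hat y$ satisfies $\|\hat y-\bar y_T\|_{\mathcal V}\le66B$.*

*Proof of Lemma 5.* Put $\pi_\Lambda(i,j)=B^{-t}\Lambda(\langle v,y_i-y_j\rangle^t)\ge0$ and $H=2^{t+2}$. Maximize the concave function
$$\sum_{i,j}\min\{\pi_\Lambda(i,j),H\}$$
over $\mathcal P$ to within $H/8$, and let $\pi^*$ correspond to the solution. The candidates are the averages $\bar y_{A_i}$, where $A_i=\{j:\pi^*(i,j)\le2\}$.

Fix $v\in\mathcal V$, let $\pi$ correspond to evaluation at $v$, and put $\lambda=1/(8N^2)$. For every pair,
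$$\min\{(1-\lambda)\pi^*+\lambda\pi,H\}\ge(1-\lambda)\min\{\pi^*,H\}+\mathbf 1\{\pi^*\le H/2\}\min\{\lambda\pi,H/2\}.$$
Summing and using near-optimality gives
$$\sum_{\pi^*\le H/2}\min\{\lambda\pi,H/2\}\le\lambda HN^2+H/8=H/4 .$$
No term of this sum can equal $H/2$, and therefore

$$\sum_{(j,l):\,\pi^*(j,l)\le H/2}\langle v,y_j-y_l\rangle^t\le2HN^2B^t. \tag{9}$$

By (8), some $i\in T$ has $\sum_{j\in T}\pi^*(i,j)\le|T|$. For $A=A_i$, Markov's inequality gives $|A\cap T|\ge|T|/2\ge2^{-t-1}N$.

The binary form $2^{t-1}(a^t+b^t)-(a-b)^t$ is nonnegative, hence a sum of squares. Thus, for all $j,l\in A$,
$$\pi^*(j,l)\le2^{t-1}\big(\pi^*(i,j)+\pi^*(i,l)\big)\le H/2 .$$
Apply Jensen's inequality on $A\times(A\cap T)$ with (9), and on $(A\cap T)\times T$ with (8). This yields
$$\langle v,\bar y_A-\bar y_{A\cap T}\rangle^t\le2^{3t+5}B^t\le(64B)^t,\qquad\langle v,\bar y_{A\cap T}-\bar y_T\rangle^t\le2B^t .$$
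The set $A$ does not depend on $v$, so the claim follows. □

**Lemma 6.** *Let $I\preceq\Sigma\preceq\kappa I$, and let $x,x'$ be independent $\mathcal N(0,\Sigma)$ vectors. Over $\mathcal V_0$, we have $\mathbb E\langle v,x-x'\rangle^t\sqsubseteq(2t)^t$. If $S=\kappa I$ or $\|S-\Sigma\|_F^2\le b\kappa^2t$, then over $\mathcal V_S$,*
$$\mathbb E\langle V,xx^\top-x'x'^\top\rangle^t\sqsubseteq(C_bt)^t,$$
*where $C_b$ depends only on $b\ge0$.*

*Proof of Lemma 6.* The first expectation equals $(t-1)!!\,(2v^\top\Sigma v)^{t/2}$. Since $v^\top\Sigma v\sqsubseteq\kappa\|v\|^2\sqsubseteq t$, the first claim follows from (6).

For the second, put $A=\Sigma^{1/2}V\Sigma^{1/2}$. We have $\|A\|_F^2\sqsubseteq\|\Sigma V\|_F^2$, because the difference is $\frac12\|\Sigma V-V\Sigma\|_F^2$. If $S=\kappa I$, then $\|\Sigma V\|_F^2\sqsubseteq\|SV\|_F^2\sqsubseteq t$. Otherwise,
$$\|\Sigma V\|_F^2\sqsubseteq2\|SV\|_F^2+2\|V(\Sigma-S)\|_F^2\sqsubseteq2(1+b)t .$$
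For every polynomial matrix $M$, the constraint $V^2\preceq\kappa^{-2}I$ gives
$$\|AM\|_F^2\sqsubseteq\kappa\|V\Sigma^{1/2}M\|_F^2\sqsubseteq\kappa^{-1}\|\Sigma^{1/2}M\|_F^2\sqsubseteq\|M\|_F^2 .$$
Hence $\operatorname{tr}A^{2j}=\|A^j\|_F^2\sqsubseteq2(1+b)t$ for all $j\ge1$.

For small $\lambda$, the variable $Z=x^\top Vx-x'^\top Vx'$ satisfies
$$\mathbb Ee^{\lambda Z}=\det(I-4\lambda^2A^2)^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{(4\lambda^2)^j}{2j}\operatorname{tr}A^{2j}\Big).$$
Thus $\mathbb EZ^t$ is a nonnegative combination of products of the traces $\operatorname{tr}A^{2j}$, each of total degree $t$. By (6), we may replace every trace by $2(1+b)t$. The result is $t!$ times the coefficient of $\lambda^t$ in $(1-4\lambda^2)^{-(1+b)t}$. Evaluating this series at $\lambda=1/4$ bounds the result by $(4(4/3)^{1+b}t)^t$. □

**Lemma 7.** *In the setting of Section 3, there is $N=(2d)^{O(t)}\delta^{-2}$ such that $3N$ samples from $f_0$ determine the following lists, each computable in time $\mathrm{poly}(N,\log\kappa)$: a list of $N$ vectors, and, for each $b\ge0$ and $I\preceq S\preceq\kappa I$, a list of $N$ symmetric matrices. With probability at least $1-\delta$, the following holds for all visible components $\mathcal N(\mu,\Sigma)$ and all $b$ and $S$.*

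*(a) Some vector $\nu$ satisfies $\|\nu-\mu\|^2\le C\kappa t$.*

*(b) If $S=\kappa I$ or $\|S-\Sigma\|_F^2\le b\kappa^2t$, some matrix satisfies (3) with a constant depending only on $b$.*

*Proof of Lemma 7.* For (a), apply Lemma 5 over $\mathcal V_0$ to $N$ observations $y_i=x_i$. For (b), apply it over $\mathcal V_S$ to $y_i=\frac12(x_i-x_i')(x_i-x_i')^\top$, formed from $N$ further pairs. In each case $B$ is a sufficiently large multiple of $t$, the multiple depending only on $b$.

A sample from $f_0$ can be generated by drawing a labelled point $x$ from $f$, keeping it with probability $\min\{1,f_0(x)/f(x)\}$, and otherwise replacing it by a draw from the normalized $(f_0-f)_+$. Let $y_i^0$ be the value of $y_i$ before replacement.

Fix a visible component $k$. Let $T_0$ be the set of indices $i$ whose underlying points all have label $k$, and let $T\subseteq T_0$ be those whose points are all kept. By Chebyshev's inequality, outside an event of probability $C/(\theta^2N)$,
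$$|T_0|\ge\theta^2N/2,\qquad|T|\ge|T_0|/8\ge2^{-t}N .$$
Given the labels, the $y_i^0$ with $i\in T_0$ are independent. Their mean $y^\star$ is $\mu$ in case (a) and $\Sigma$ in case (b). Their differences are distributed as in Lemma 6.

Average $\langle v,y_i^0-y_j^0\rangle^t$ over distinct $i,j\in T_0$, and expand it over the at most $d^{2t}$ ordered $t$-tuples of coordinates. Each coefficient is a U-statistic of order two. A coordinate of $y^0_i-y^0_j$ has $L^{2t}$ norm at most $C\sqrt{\kappa t}$ in case (a) and $C\kappa t$ in case (b). By Hölder's inequality, the standard deviation of each coefficient is at most $2/\sqrt{|T_0|}$ times the $t$-th power of this norm.

Let $\varrho$ be $R^t$ times the sum of the absolute deviations of these coefficients from their means. Conditionally on the labels,
$$\mathbb E\varrho\le\frac{(Ctd^3)^t}{\sqrt{|T_0|}},\qquad R\,\mathbb E\|\bar y^0_{T_0}-y^\star\|_F\le\frac{Ctd^2}{\sqrt{|T_0|}} .$$
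There are at most $1/\theta\le2^t$ visible components. With the stated $N$, Markov's inequality and a union bound show that, with probability at least $1-\delta$, the counting bounds, $\varrho\le t^t$ and $R\|\bar y^0_{T_0}-y^\star\|_F\le t$ hold for all of them in both cases. This event does not involve $S$ or $b$.

On this event, (7) and Lemma 6 show that the points $y_i^0$ with $i\in T_0$ satisfy (8) with $B=O(t)$. All terms in (8) are nonnegative and $|T|\ge|T_0|/8$, so the observed points indexed by $T$ satisfy (8) after $B$ is multiplied by 8. Jensen's inequality on $T\times T_0$ gives $\|\bar y_T-\bar y^0_{T_0}\|_{\mathcal V}=O(t)$. Lemma 5 therefore returns a candidate with $\|\hat y-y^\star\|_{\mathcal V}=O(t)$.

In case (a), this reads $\sqrt{t/\kappa}\,\|\hat y-\mu\|=O(t)$. In case (b), every nonzero symmetric $V$ lies in $\mathcal V_S$ after division by $\kappa\|V\|+\|SV\|_F/\sqrt t$, which gives (3). □

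In Lemma 3, the first pass uses $b=0$, and the second uses the absolute constant $b$ produced by the first.

**Lemma 8.** *Let $A$ be a density on $\mathbb R^h$ whose moments agree with those of $\gamma$ in all degrees below an even integer $\ell$, and let $\chi=\|A/\gamma\|_{L^2(\gamma)}$. With $U$ and $P_U$ as in the proof of Theorem 3, every function $\phi$ with $|\phi|\le1$ satisfies*
$$\mathbb E_U\Big|\int\phi\,(P_U-\gamma)\Big|\le\chi\,(h^2\ell/d)^{\ell/4}.$$

*Proof of Lemma 8.* Put $R_U=P_U/\gamma-1$, and take inner products in $L^2(\gamma)$. Let $\xi(U)$ be the sign of $\langle\phi,R_U\rangle$, and let $U'$ be an independent copy of $U$. By Cauchy–Schwarz,
$$\mathbb E|\langle\phi,R_U\rangle|=\big\langle\phi,\mathbb E[\xi(U)R_U]\big\rangle\le\big(\mathbb E|\langle R_U,R_{U'}\rangle|\big)^{1/2}.$$
The Hermite expansion of $A/\gamma-1$ has no terms of degree below $\ell$. The degree-$j$ parts of $R_U$ and $R_{U'}$ pair through $(U^\top U')^{\otimes j}$, so
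$$|\langle R_U,R_{U'}\rangle|\le\chi^2\|U^\top U'\|^\ell .$$
Each of the $h^2$ entries of $U^\top U'$ is an inner product of independent uniform unit vectors, and its $\ell$-th moment is at most $(\ell/d)^{\ell/2}$. By convexity, $\mathbb E\|U^\top U'\|_F^\ell\le h^\ell(\ell/d)^{\ell/2}$, which proves the claim. □
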